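\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}

\newcommand{\bE}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\HG}{H_{\mathcal G}}
\newcommand{\HS}{H_{\mathcal S}}
\DeclareMathOperator{\Aut}{Aut}

\begin{document}

\title{Structural Compression of Stochastic Block Models\\ by Two Communicating Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Guo, Zhou, Han, Bai and Zhang compress the Stochastic Block Model up to partition-respecting isomorphism with a cascade of two encoders. The encoder of the edges inside the blocks passes a relabeling of the vertices, about $n\log n$ bits, to the encoder of the edges between the blocks. We determine how much of this communication is necessary when the encoders may interact freely and share randomness. The partition is known and has a fixed number of blocks of linear size, and all bits are counted in expectation.

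If all edge probabilities and their complements are $\gg n^{-1}\ln n$, the optimal code length with $C$ bits of communication is $\max\{\HS,\HG-C\}+O(1)$, where $\HS$ and $\HG$ are the structural and the labeled entropy. Our main result concerns supercritical models whose edge probabilities are fixed positive multiples of $1/n$. For every fixed $c>0$ we find the optimal length with $cn\log n$ bits of communication, up to $o(n\log n)$, in terms of a packing problem on the $2$-core. In particular, we characterize the least $c$ for which the length $\HS+o(n\log n)$ is attainable, and show that it is positive.
\end{abstract}

\section{Introduction}

The entropy of a source is the limit of lossless compression for an encoder that sees all of the data~\cite{Shannon}. Slepian and Wolf~\cite{SW} showed that for memoryless sources the same total rate is achievable when the data is divided between two encoders. This can fail when the receiver wants only a function of the data. Neither encoder may be able to tell which part of its input is irrelevant, and for many functions the encoders must then send as much as if the receiver wanted everything~\cite{HK}.

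The isomorphism class of a graph is a natural function to examine in this light. Vertex labels are irrelevant to it, yet they are the means by which two parts of the edge set are fitted together. In the Stochastic Block Model (SBM) the edges come in two parts, those inside the communities and those between them. We ask: \emph{how much must the encoders of these parts tell each other in order to discard the labels?} Throughout, $\log$ is the binary logarithm.

\subsection{Compression of graphs}

Tur\'an~\cite{Turan} posed the problem of encoding unlabeled graphs succinctly, and Naor~\cite{Naor} solved it up to $O(n)$ bits. Choi and Szpankowski~\cite{CS} found the entropy of the unlabeled Erd\H os--R\'enyi graph well above the connectivity threshold and gave a matching algorithm, \textsc{Szip}.

Han, Guo, Zhou, Han, Bai and Zhang~\cite{HGZ} extended these two results to the SBM. They run \textsc{Szip} on each block and then encode the cross edges under the labeling that the \textsc{Szip} decoders will produce. They identify the consistency of these labelings as the main difficulty in the design. It is the reason why their encoders form a cascade although their decoders run in parallel. We determine how far this dependence between the encoders can be reduced. Our contributions are the following.
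\begin{itemize}
\item When the edge probabilities and their complements are $\gg n^{-1}\ln n$, each bit saved over labeled compression requires one bit of communication, up to $O(1)$ bits in total. So the cascade is essentially optimal in this range.
\item For supercritical models with edge probabilities that are fixed positive multiples of $1/n$, we prove a lower bound on the length of every interactive scheme in terms of its communication. This is the main part of the paper.
\item We give an algorithm that meets this bound up to $o(n\log n)$ for every budget $cn\log n$ with $c>0$ fixed. The resulting tradeoff curve starts with slope $-2$, whereas the slope in the first range is $-1$.
\end{itemize}

\subsection{Related works}

Delgosha and Anantharam~\cite{DA} proved a Slepian--Wolf theorem for sparse marked graphs, in which the receiver recovers the labeled graph. Vippathalla, Badiu and Coon~\cite{VBC} studied labeled and unlabeled graphs with a correlated graph as side information at the decoder. Our coding model is an interactive, one-shot version of the cooperation model of Sefidgaran and Tchamkerten~\cite{ST}, whose results concern memoryless sources and functions applied letter by letter. Communication complexity has long considered graphs whose edges are split between two players; see~\cite{RS,Zhang} for connectivity and~\cite{GV} for the related problem of interleaved products. Those bounds concern the order of magnitude for decision problems, while here we need leading constants for a fixed random input.

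Our lower bound adapts several known ideas. Revealing a small random part of the input to remove correlations is the pinning method; see Montanari~\cite{Montanari}. A random sample is likely to contain one of many disjoint recovery sets, as in the bound of Katz and Trevisan~\cite{KT} for locally decodable codes. The quotient tree of Section~\ref{sec:tree} is modeled on Stallings foldings~\cite{Stallings} and on Gaboriau's amalgamated products of equivalence relations~\cite{Gaboriau}. Lemma~\ref{lem:packing} is a variant of the local approximation of matchings~\cite{EL}.

\section{Preliminaries}

\subsection{Partitioned structural entropy}

Until Section~\ref{sec:general}, let $V=V_1\cup V_2$ with $|V_1|=|V_2|=n/2$. The random graph $G\sim\mathcal G(n,p,q)$ has independent edges, with probability $p$ inside a block and $q$ between the blocks. Write $G=X\cup Y$, where $X$ consists of the edges inside the blocks, called \emph{red}, and $Y$ of the remaining edges, called \emph{blue}.

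All isomorphisms and automorphisms are required to map each block to itself. The \emph{structure} $S$ is the isomorphism class of $G$. Put $\HG=H(G)$, $\HS=H(S)$ and $\Delta=2\log (n/2)!$. Isomorphic graphs are equally likely, so
\begin{equation}\label{eq:orbit}
\HS=\HG-\Delta+\bE\log|\Aut G|.
\end{equation}

\begin{theorem}[Han et al.~\cite{HGZ}]
If $p,\,1-p,\,q\gg n^{-1}\ln n$, then $\HS=\HG-\Delta+o(1)$.
\end{theorem}

\subsection{Two encoders -- Our results}

\begin{defn}[Scheme]
Alice holds $X$ and Bob holds $Y$. They share with the decoder a random seed $R$ independent of $G$. First Alice and Bob exchange bits that the decoder does not see. The seed and the previous bits determine who speaks next and when the exchange ends. Let $T$ consist of $R$ and the bits exchanged. Then they send to the decoder messages $M_A=M_A(X,T)$ and $M_B=M_B(Y,T)$, each from a prefix-free set that may depend on $R$. The decoder guesses $S$ from $R$ and $M=(M_A,M_B)$.

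The \emph{cost} is the expected number of bits exchanged, and the \emph{length} is $\bE[|M_A|+|M_B|]$. Let $L^*(C)$ be the infimum of the lengths of schemes that never err and have cost at most $C$.
\end{defn}

The cascade of~\cite{HGZ} can be run with cost $\lceil\Delta\rceil=n\log n+O(n)$. In any scheme, for a fixed seed, the inputs that produce a given exchange form a product set~\cite{KN}. Hence a scheme of length $L$ and cost at most $C$ satisfies
\begin{equation}\label{eq:basic}
I(X;Y\mid T)=0,\qquad I(G;T)\le C,\qquad L\ge H(M_A\mid R)+H(M_B\mid R).
\end{equation}

\begin{theorem}\label{thm:dense}
If $p,\,1-p,\,q,\,1-q\gg n^{-1}\ln n$, then uniformly in $C\ge0$,
\[
-o(1)\le L^*(C)-\max\{\HS,\HG-C\}\le 3+o(1).
\]
\end{theorem}

Some condition on $1-q$ is needed, since for $q=1$ Bob has nothing to encode. For sparse graphs the answer depends on the \emph{core} $K$ of $G$, its largest subgraph of minimum degree at least two.

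\begin{defn}[Patches and packings]
A vertex is \emph{mixed} if it meets edges of $K$ of both colors. A \emph{monochromatic component} is a component, with at least one edge, of the red or the blue part of $K$. If it is a tree, we call it a \emph{patch}. The \emph{terminals} of a patch $J$ are its mixed vertices, and $\tau(J)$ is their number. Leaves of $J$ are mixed, so $\tau(J)\ge2$.

A \emph{packing} is a family of vertex-disjoint patches. For $\lambda\ge0$, let $\alpha_\lambda(G)$ be the largest total weight of a packing, where $J$ has weight $w(J)=1-\lambda(\tau(J)-1)$.
\end{defn}

\begin{theorem}\label{thm:sparse}
Fix $a,b>0$ with $d:=a+b>1$, and let $p=2a/n$ and $q=2b/n$. Let $\beta$ be the positive solution of $\beta=1-e^{-d\beta}$, and put $\mu=(1-e^{-a\beta})(1-e^{-b\beta})$. Then $\alpha(\lambda):=\lim_n\bE\,\alpha_\lambda(G)/n$ exists for all $\lambda\ge0$. Define
\[
\rho(c)=\max\Big\{0,\ \sup_{\lambda\ge0}\big(\mu-\alpha(\lambda)-(1+\lambda)c\big)\Big\}.
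\]
For every fixed $c>0$ the following hold.
\begin{enumerate}
\item[(i)] $L^*(cn\log n)=\HS+(\rho(c)+o(1))\,n\log n$. The lower bound also holds for schemes with error probability $o(1)$.
\item[(ii)] $\rho(c)\ge\mu-2c$, with equality if $c\le\gamma:=\frac a2e^{-2a\beta}(1-e^{-b\beta})^2$.
\item[(iii)] $\rho(c)=0$ if and only if $c\ge c^*:=\mu-\alpha(0)$. Moreover, $\mu/2\le c^*<\mu$.
\end{enumerate}
\end{theorem}

The formula has the following meaning. With little communication, the code pays $\log n$ extra bits for each of the roughly $\mu n$ mixed vertices. One encoder can hand a patch $J$ to the other by sending $\tau(J)-1$ labels, and this removes $\tau(J)$ mixed vertices. Each remaining mixed vertex can be dealt with by sending one label. The theorem says that no protocol improves on the best combination of these two operations.

\subsection{Facts about the sparse model}\label{sec:facts}

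Assume the hypotheses of Theorem~\ref{thm:sparse}. Since $\binom km\le(ek/m)^m$, a graph on $V$ with $m$ edges has a prefix-free description of length
\begin{equation}\label{eq:edges}
m\log n+O(n).
\end{equation}
Also $\HG=\bE\,e(G)\log n+O(n)$. The degrees of $G$ have bounded second moment, and they are all at most $\log n$ with probability $1-o(1)$.

Seen from a uniformly random vertex $o$, the graph $G$ converges locally to the Galton--Watson tree $\cT$ in which each vertex has $\mathrm{Poi}(a)$ red and $\mathrm{Poi}(b)$ blue children. This tree is infinite with probability $\beta$. By Bollob\'as, Janson and Riordan~\cite[Sections 3 and 9]{BJR}, with probability $1-o(1)$ the largest component of $G$ contains a fraction $\beta+o(1)$ of each block and all other components have $O(\log n)$ vertices. Define the core of $\cT$ as the union of its two-way infinite paths. It is empty or a tree without leaves.

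\begin{lemma}\label{lem:core}
The graph $G$ with its core marked converges locally to $\cT$ with its core marked. In expectation, there are $(\mu+o(1))n$ mixed vertices and $K$ has $o(n)$ components. If $K_t$ is the graph left after $t$ rounds of deleting all vertices of degree at most one, then $\bE|V(K_t)\setminus V(K)|=o(n)$ whenever $t=t(n)\to\infty$.
\end{lemma}

\begin{proof}
For fixed $t$, membership in $K_t$ is a local property, and $K\subseteq K_t$. In $\cT$ the graphs $K_t$ decrease to the core, which contains the root with probability $P(\mathrm{Poi}(d\beta)\ge2)$. Conversely, $o\in K$ if $o$ has two neighbors in the largest component of $G-o$, and the probability of this tends to the same number. This proves the first and last assertions.

The root of $\cT$ is mixed exactly when it has a red and a blue child with infinitely many descendants, which has probability $\mu$. Finally, every component of $K$ contains a cycle, and $G$ has $O_t(1)$ cycles of length at most $t$ in expectation.
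\end{proof}

\begin{lemma}\label{lem:packing}
Fix $\lambda\ge0$ and $\varepsilon>0$. If Alice and Bob know $V(K)$ and the mixed vertices, they can select a packing of expected weight at least $\bE\,\alpha_\lambda(G)-\varepsilon n$ by exchanging $O(n)$ bits. The expected numbers of its patches and of its terminals, divided by $n$, converge. Consequently, $\alpha(\lambda)$ exists.
\end{lemma}

\begin{proof}
Ignore the at most $2n/t$ patches with more than $t$ vertices. Give each of the others, of which there are at most $n$, a variable $x_J\in[0,1]$. Put
\[
\Phi(x)=\sum_Jw(J)x_J-\sum_v\max\{0,\,x_{J(v)}+x_{J'(v)}-1\},
\]
where $v$ runs over the vertices that lie in a retained red patch $J(v)$ and a retained blue patch $J'(v)$. This function is concave, and $\max\Phi\ge\alpha_\lambda(G)-2n/t$. It has a supergradient whose $J$-coordinate is $w(J)$ minus the number of $v\in J$ with $x_{J(v)}+x_{J'(v)}>1$.

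Run $m$ steps of projected supergradient ascent from $0$, with step size $m^{-1/2}$. The cube has diameter at most $\sqrt n$ and the supergradients have norm $O_{t,\lambda}(\sqrt n)$. By the standard analysis~\cite[Section 3.1]{Bubeck}, the average $x$ of the iterates satisfies $\Phi(x)\ge\max\Phi-O_{t,\lambda}(n/\sqrt m)$. The coordinates of the iterates lie in a finite set depending only on $t,m,\lambda$. So each step needs $O(1)$ bits per mixed vertex.

Draw a shared uniform $\theta\in[0,1]$. Select the red patches with $x_J>\theta$ and the blue patches with $x_J>1-\theta$, and then drop every blue patch that meets a selected red one. The penalty at $v$ in $\Phi$ is the probability of a conflict at $v$, and weights are at most $1$. Thus the expected weight is at least $\Phi(x)$. Choose $t$ and then $m$ large.

Whether a patch is selected depends only on $\theta$ and a neighborhood of bounded radius, so Lemma~\ref{lem:core} gives the convergence. Hence $\bE\,\alpha_\lambda(G)/n$ is within $\varepsilon$ of a convergent sequence for every $\varepsilon$.
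\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}(ii) and (iii)]
For $\lambda\ge1$ we have $\alpha(\lambda)=0$, which gives $\rho(c)\ge\mu-2c$. The red patches with one edge form a packing, and the root of $\cT$ lies in such a patch with probability $2\gamma$. So $\alpha(\lambda)\ge(1-\lambda)\gamma$, and (ii) follows.

Taking $\lambda=0$ gives $\rho(c)\ge c^*-c$. A packing of maximum cardinality shows that $\alpha(\lambda)\ge\alpha(0)-\lambda(\mu-\alpha(0))$. This says that $\mu-\alpha(\lambda)\le(1+\lambda)c^*$, so $\rho(c)=0$ for $c\ge c^*$. Lastly, $0<\gamma\le\alpha(0)\le\mu/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:dense}}

We use a standard asymmetry estimate; compare Kim, Sudakov and Vu~\cite{KSV}.

\begin{lemma}\label{lem:asym}
Under the hypotheses of Theorem~\ref{thm:dense}, $\bE\log|\Aut X|$ and $\bE\log|\Aut Y|$ are $o(1)$.
\end{lemma}

\begin{proof}
A block-preserving permutation that moves $s$ vertices moves at least $s(n-4)/4$ pairs inside the blocks, and at least that many pairs between them. The edge indicators of $X$ agree along an orbit of $k\ge2$ pairs with probability
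\[
p^k+(1-p)^k\le(p^2+(1-p)^2)^{k/2}\le e^{-kp(1-p)}.
\]
Hence $P(|\Aut X|>1)\le\sum_{s\ge2}n^se^{-p(1-p)s(n-4)/4}=O(n^{-2})$. As $\log|\Aut X|\le n\log n$, the claim for $X$ follows. The proof for $Y$ is the same.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Consider a scheme of length $L$ and cost at most $C$ that never errs. Clearly $L\ge\HS$. The triple $(M_A,T,Y)$ determines $M_B$ and therefore $S$. Given $S$ and $Y$, there are at most $|\Aut Y|$ possibilities for $X$. By~\eqref{eq:basic} and Lemma~\ref{lem:asym},
\[
H(M_A\mid R)\ge I(X;M_A\mid T,Y)\ge H(X\mid T)-H(X\mid S,Y)=H(X\mid T)-o(1).
\]
Adding the same inequality for Bob gives $L\ge H(G\mid T)-o(1)\ge\HG-C-o(1)$.

For the upper bound, separate Shannon codes for $X$ and $Y$ have cost $0$ and length at most $\HG+2$. Alternatively, following~\cite{HGZ}, Alice chooses a block-preserving permutation $\pi$ that takes $X$ to a fixed representative of its class, and tells it to Bob. They send Shannon codewords for $\pi X$ and $\pi Y$. Here $\pi Y$ has the law of $Y$, and $H(\pi X)=H(X)-\Delta+o(1)$ by~\eqref{eq:orbit} applied to $X$. This scheme has cost $\lceil\Delta\rceil$ and length at most $\HG-\Delta+2+o(1)$.

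Use the seed to run the second scheme with probability $\min\{1,C/\lceil\Delta\rceil\}$ and the first otherwise. The length is at most $\HG-\min\{\Delta,C-1\}+2+o(1)$, and $\HG-\Delta\le\HS$.
\end{proof}

\section{Proof of the lower bound in Theorem~\ref{thm:sparse}}\label{sec:lower}

In the sparse model $\log|\Aut X|$ and $\log|\Aut Y|$ have order $n\log n$, so the previous argument loses a main term. We instead study which labels can be predicted from nearby labels, first by an observer of the exchange and then by one who also sees the messages. The first observer's predictions are charged to the cost. We show that the second observer can predict the labels of almost all mixed vertices outside a suitable packing.

Take schemes of cost at most $cn\log n$, length $L$ and error probability $o(1)$. Given the decoder's guess, we can describe $S$ by one flag bit, followed by $G$ if the guess is wrong. By~\eqref{eq:edges} and Cauchy--Schwarz,
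\begin{equation}\label{eq:fano}
H(S\mid M,R)=o(n\log n).
\end{equation}
In particular $L\ge\HS-o(n\log n)$. Fix $\lambda\ge0$ and $\delta\in(0,1)$. It suffices to show that every subsequence has a further subsequence along which
\begin{equation}\label{eq:goal}
L\ge\HS+\big(\mu-\alpha(\lambda)-(1+\lambda)c-O(\delta)-o(1)\big)n\log n.
\end{equation}
Constants in $O(\delta)$ depend only on $a,b,\lambda$.

\subsection{Side information}

Fix a representative of each structure. Let $\sigma$ be a uniformly random isomorphism from the representative of $S$ to $G$, independent of all other variables given $G$. Then $H(\sigma\mid S)=\Delta$.

Let $F_0$ contain each pair of vertices independently with probability $\delta_0\in(1/d,1)$. Choose $\lceil\log n\rceil$ uniformly random starting vertices, and let $N$ be the union of their components in $G\cap F_0$. The graph $G\cap F_0$ is a supercritical SBM. So with probability $1-o(1)$, the graph $N$ consists of its largest component and $O(\log^2n)$ other vertices. In the local limit, $N$ therefore becomes the union of the infinite components of $\cT\cap F_0$. The survival probability tends to $0$ as $\delta_0\downarrow1/d$. We fix $\delta_0$ so that, for large $n$, the expected numbers of vertices and of edges of $N$ are at most $\delta n$.

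Let $W_0$ consist of $T$, $F_0$, the starting vertices and $N$. Specifying $N$ imposes one condition on $X$ and another on $Y$. Thus $X$ and $Y$ are independent given $W_0$.

For a graph $G'$ on $V$, let $D(G')$ be the table of distances in $G'$ between vertices of $N$. Given $S$ and $W_0$, the table $D(G)$ is determined by the restriction of $\sigma^{-1}$ to $N$. Describe this restriction along a spanning forest of $N$, using $\lceil\log n\rceil$ bits for each root and an index among the neighbors of the parent for each other vertex. This takes $o(n\log n)$ bits in expectation. With~\eqref{eq:fano} we obtain
\begin{equation}\label{eq:eta}
\eta:=\frac{H(S,D(G)\mid W_0,M)}{n\log n}\to0.
\end{equation}

Choose $\bar s=\bar s(n)\to\infty$ so slowly that $\bar s\le\log\log n$ and $(\bar s+1)!\,\eta\to0$. For $s=1,\dots,\bar s$, obtain $W_s$ by adding the following to $W_{s-1}$:
\begin{itemize}
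\item samples $(X^{s,j},Y^{s,j})$, $1\le j\le s!$, drawn independently with fresh randomness from the conditional law of $(X,Y)$ given $W_{s-1}$;
\item a fresh set $F_s$ containing each pair independently with probability $\delta_s=2^{-s}\delta$, and the graph $G\cap F_s$.
\end{itemize}
By induction, $X$ and $Y$ are independent given each $W_s$. Put $W=W_{\bar s}$. The samples of round $s$ are independent of $G$ given $W_{s-1}$. Applying~\eqref{eq:edges} to $N$ and to the graphs $G\cap F_s$ therefore gives
\begin{equation}\label{eq:info}
I(G;W)\le(c+O(\delta)+o(1))\,n\log n.
\end{equation}

Call $X\cup Y^{s,j}$ and $X^{s,j}\cup Y$ the \emph{hybrids} of round $s$. Let $W^+$ consist of $W$, $M$, $S$ and the tables $D(G')$ of all hybrids $G'$. The triples $(W_{s-1},X,Y^{s,j})$ and $(W_{s-1},X,Y)$ have the same law, and $M_B$ is a function of $(Y,T)$. So
\[
H\big(D(X\cup Y^{s,j})\mid W_{s-1},M_A,Y^{s,j}\big)=H\big(D(G)\mid W_{s-1},M_A,Y\big)\le\eta\,n\log n.
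\]
The other hybrids are treated symmetrically. Summing gives $H(W^+\mid W,M)=o(n\log n)$, and hence
\begin{equation}\label{eq:length}
L\ge I(G;M\mid W)\ge I(G;W^+)-I(G;W)-o(n\log n).
\end{equation}

\subsection{The local limit}

Let $\Pi_m$ be the union of all samples and all graphs $G\cap F_s$ from rounds $1\le s\le\min\{m,\bar s\}$. Obtain $\Pi_m^+$ by also joining any two vertices of $N$ that are at distance at most $m$ in a hybrid from these rounds. Then $W$ determines $\Pi_m$, and $W^+$ determines $\Pi_m^+$.

For $u,v\in V$, let $\ell(u,v)\in\mathbb N\cup\{\infty\}$ be the least $m\ge1$ such that $u$ and $v$ are at distance at most $m$ in $\Pi_m$. Define $\ell_X$, $\ell_Y$ and $\ell_+$ in the same way from $\Pi_m\cup X$, $\Pi_m\cup Y$ and $\Pi_m^+$. All four functions are symmetric and satisfy the triangle inequality.

The linear program for $\alpha_\lambda(G)$ has one constraint for each mixed vertex, involving at most one red and one blue patch. Its matrix is therefore totally unimodular. By duality there are numbers $y_v\in[0,1]$, vanishing off the mixed vertices, such that $\sum_vy_v=\alpha_\lambda(G)$ and
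\begin{equation}\label{eq:dual}
\sum_{v\in J}y_v\ge1-\lambda(\tau(J)-1)\qquad\text{for every patch }J.
\end{equation}

On each ball of $G$ around $o$, record the colors, $K$, $F_0$, $N$, the numbers $y_v$, and the values of $\ell,\ell_X,\ell_Y,\ell_+$ on all pairs. The sizes of the balls are tight and the marks lie in compact spaces. After passing to a subsequence, these data converge in law, for every radius, to a marked version of $\cT$. In the limit $\bE\,y_o=\alpha(\lambda)$, and~\eqref{eq:dual} holds for every finite monochromatic component of the core.

Like every local limit of finite marked graphs, the limit obeys the mass transport principle~\cite{AL}. We use two consequences, for properties, partitions and functions that are measurable and do not depend on the choice of root.
\begin{enumerate}
\item[(M1)] A property that almost surely holds at the root almost surely holds at every vertex.
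\item[(M2)] Suppose a set $U$ of vertices is partitioned into finite parts, and $g,h\ge0$ satisfy $\sum g\le\sum h$ on each part. Then $\bE[g(o);o\in U]\le\bE[h(o);o\in U]$.
\end{enumerate}

An \emph{anchor} is a mixed vertex of $N$, so $P(o\text{ is an anchor})\le\delta$. A \emph{branch} is one of the two components obtained by deleting an edge from the core of $\cT$. Almost surely,
\begin{equation}\label{eq:anchor}
\text{every branch contains an anchor.}
\end{equation}
Indeed, a vertex is an anchor if it starts an infinite descending path in $F_0$ whose first edge is red, and also has a blue child with infinitely many descendants. This has positive probability, independently over the vertices of a generation. Generation sizes tend to infinity on survival, so every infinite subtree of descendants contains an anchor. Every branch contains all core vertices of some such subtree.

For vertices of the limit write $u\sim v$ if $\ell(u,v)<\infty$, and define $\sim_X,\sim_Y,\sim_+$ likewise. These are equivalence relations, and $\sim$ refines the other three. The ends of a red edge are related by $\sim_X$, and those of a blue edge by $\sim_Y$.

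For a mixed vertex $v$, let $f(v)$ be the reciprocal of the number of mixed $u$ with $u\sim v$, where $1/\infty=0$. Set $f(v)=0$ for other vertices. Define $f_+$ in the same way from $\sim_+$, and put $\varphi=\bE f(o)$ and $\varphi_+=\bE f_+(o)$.

\begin{lemma}\label{lem:entropy}
We have
\[
I(G;W)\ge(\mu-\varphi-o(1))\,n\log n,\qquad I(G;W^+)\ge\HS+(\mu-\varphi_+-o(1))\,n\log n.
\]
\end{lemma}

\begin{proof}
By the choice of $\sigma$, and since $W^+$ includes $S$,
\[
I(G;W)\ge\Delta-H(\sigma\mid S,W),\qquad I(G;W^+)=\HS+\Delta-H(\sigma\mid S,W^+).
\]
Fix $m$. Join two mixed vertices of $G$ if their distance in $G$ and their value of $\ell$ are both at most $m$. Let $k_m$ be the number of components of this auxiliary graph on the mixed vertices. Choose a rooted spanning forest of it.

With probability $1-o(1)$, all balls of radius $m$ in $G$, $\Pi_m$ and $\Pi_m^+$ have $(\log n)^{O_m(1)}$ vertices, since each sample pair and each hybrid has the law of $G$. On this event we describe $\sigma$, given $S$ and $W$, as follows. First specify the preimage of the forest in the representative of $S$, with $O_m(\log\log n)$ bits per vertex. Give the labels of the roots and of the unmixed vertices in full. Give each other label by its index in the ball of $\Pi_m$ around the label of its parent. Off this event, write $\sigma$ in full. Thus
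\[
H(\sigma\mid S,W)\le(n-\mu n+\bE k_m)\log n+o(n\log n).
\]
The number $k_m$ is the sum, over mixed vertices, of the reciprocal size of their auxiliary component. This function is uniformly approximable by local functions. Hence $\bE k_m/n$ converges to its expectation at the root of the limit, which decreases to $\varphi$ as $m\to\infty$. This proves the first bound. For the second, use $\ell_+$ and $\Pi_m^+$.
\end{proof}

\subsection{A resampling lemma}

\begin{lemma}\label{lem:detour}
Almost surely the limit has the following property, as well as the one obtained by exchanging $X$ and $Y$. Let $u\sim_Xv$, and let $u=u_0,u_1,\dots,u_k=v$ be vertices such that each step is of one of these types:
\begin{enumerate}
\item[(a)] $u_{i-1}\sim_Yu_i$;
\item[(b)] $u_{i-1}\sim_Xu_i$ and $u_i\not\sim_Xu$;
\item[(c)] $u_{i-1}$ and $u_i$ both lie in $N$.
\end{enumerate}
Then $u\sim_+v$. If only types (a) and (b) are used, then $u\sim v$.
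\end{lemma}

\begin{proof}
We prove the first conclusion. By (M1) we may take $u=o$. It is enough to exclude, for each fixed $t$, counterexamples in which $k\le t$, all $u_i$ lie within distance $t$ of $o$, $\ell_X(o,v)\le t$, steps of type (a) have $\ell_Y\le t$, and steps of type (b) have $\ell_X\le t$.

Fix $s\ge2t^3$. Enlarge this event by replacing $u_i\not\sim_Xo$ with $\ell_X(o,u_i)>2s$, and $v\not\sim_+o$ with $\ell_+(o,v)>s$. The enlarged event $E$ depends only on discrete data in a ball of fixed radius. So its probability is the limit of the corresponding probabilities in the finite graphs, which we now estimate.

Condition on $o$, $X$ and $W_{s-1}$. This fixes $N$, $\Pi_t$ and the set $B=\{v:\ell_X(o,v)\le t\}$. The graphs $Y^0:=Y$ and $Y^j:=Y^{s,j}$, $1\le j\le s!$, are now independent and identically distributed, and $F_s$ is independent of them.

Fix $v\in B$. A \emph{route} for an index $j$ is a walk from $o$ to $v$ with at most $t^2$ moves, each declared to be one of the following:
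\begin{itemize}
\item an edge of $\Pi_t\cup Y^j$;
\item an edge of $X$, called a \emph{hidden} edge;
\item a jump between two vertices of $N$ at distance at most $2t$ in $X\cup Y^j$.
\end{itemize}
Call $j$ \emph{separated} if it has a route none of whose hidden edges is a hidden edge of any route for another index. Let $Q\subseteq\{0,\dots,s!\}$ be the set of separated indices.

Suppose $E$ occurs with this $v$. We make two observations.

First, $0\in Q$. Expanding the steps of the sequence gives a route for $0$ whose hidden edges all come from steps of type (b). Their ends $z$ satisfy $\ell_X(o,z)>2s-t\ge s$. On the other hand, a route for $j\ge1$ stays within distance $2t^3$ of $o$ in $\Pi_s\cup X$. So all of its vertices $z$ satisfy $\ell_X(o,z)\le s$.

Second, no route for an index $j\ge1$ has all its hidden edges in $F_s$. Such a route would be a walk in $\Pi_s^+$, giving $\ell_+(o,v)\le s$.

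For each separated index choose a route as in the definition. The hidden edges of these routes form disjoint sets. Given the graphs $Y^j$, these sets lie in $F_s$ independently, each with probability at least $x:=\delta_s^{t^2}$. By symmetry among the indices, the probability that both observations hold is at most
\[
\bE\big[\mathbf 1_{0\in Q}(1-x)^{|Q|-1}\big]=\frac{\bE\big[|Q|(1-x)^{|Q|-1}\big]}{s!+1}\le\frac1{x\,(s!+1)}.
\]
The last step uses $mx(1-x)^{m-1}\le1$. Summing over $v\in B$ and removing the conditioning, we get for every $h$
\[
P(E)\le P(|B|>h)+\frac{h\,(2^s/\delta)^{t^2}}{s!}.
\]

The set $B$ is the ball of radius $t$ around $o$ in $\Pi_t\cup X$, and its size is tight. Indeed, the expected sum of squared degrees of this graph is $O_t(n)$. By Cauchy--Schwarz, a random set of expected size at most $\varepsilon n$ has $O_t(\sqrt\varepsilon\,n)$ neighbors in expectation. Applying this $t$ times to the set of vertices of large degree gives tightness.

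Now let $n\to\infty$, then $s\to\infty$, and then $h\to\infty$. The original event has probability zero. For the second conclusion, repeat the argument without jumps, with $\ell$ and $\Pi_s$ in place of $\ell_+$ and $\Pi_s^+$. The construction is symmetric in $X$ and $Y$.
\end{proof}

\subsection{From the limit to a packing}\label{sec:tree}

\begin{lemma}\label{lem:tree}
We have $\varphi_+\le\alpha(\lambda)+\lambda(\mu-\varphi)+\delta$.
\end{lemma}

\begin{proof}
Work on the event that the core of $\cT$ is nonempty, and restrict all four relations to the mixed vertices. Define a bipartite multigraph $\Gamma$. Its red nodes are the $\sim_X$-classes and its blue nodes are the $\sim_Y$-classes. Each $\sim$-class is an edge, joining the red node and the blue node that contain it. The mixed vertices of a monochromatic component form a nonempty subset of one node of the same color. We say that the component lies \emph{over} that node.

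\emph{Step 1: $\Gamma$ is a tree.} It is connected because the core is. Suppose it has a cycle, possibly of length two. Take a red node on the cycle, and vertices $u,v$ in the two cycle edges at that node. Then $u\sim_Xv$. Going around the rest of the cycle gives a sequence from $u$ to $v$ with steps of types (a) and (b). Lemma~\ref{lem:detour} gives $u\sim v$, although the two edges are distinct.

\emph{Step 2: the spine.} Let the \emph{spine} be the smallest subtree of $\Gamma$ that includes every edge containing an anchor. It is nonempty by~\eqref{eq:anchor}. Each of its edges lies on a path whose first and last edges contain anchors. Let $u,v$ belong to consecutive edges of such a path. Move from $u$ along the path, away from $v$, to an anchor. Jump to an anchor at the other end, and move back to $v$. Lemma~\ref{lem:detour}, in the color of the common node, gives $u\sim_+v$. Hence every vertex in an edge of the spine is $\sim_+$-equivalent to an anchor.

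\emph{Step 3: finite classes off the spine.} Let $e$ be an edge outside the spine. A node is \emph{beyond} $e$ if $e$ separates it from the spine. Let $\Gamma_e$ be the set of edges with an end beyond $e$, and $U_e$ the union of these classes. Let $K^e$ be the union of the monochromatic components over nodes beyond $e$. The mixed vertices of $K^e$ form exactly the set $U_e$, and none of them is an anchor. Moreover,
\begin{equation}\label{eq:closed}
\text{each vertex of $K^e$ outside the class $e$ has all its core edges in $K^e$.}
\end{equation}

If the class $e$ is finite, then $K^e$ is finite. Indeed, deleting the vertices of $e$ splits the locally finite core into finitely many components. By~\eqref{eq:closed}, the rest of $K^e$ is a union of some of them. An infinite one would contain a branch, and so an anchor.

For each mixed vertex whose class is finite and outside the spine, consider the edges of the path in $\Gamma$ from that class to the spine. Take the finite class $e$ among them that is nearest to the spine. The resulting sets $U_e$ are finite and pairwise equal or disjoint. Call them \emph{pockets}.

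\emph{Step 4: each pocket carries a packing.} Let $U_e$ be a pocket and put $k=|\Gamma_e|$. By symmetry, assume that the end of $e$ that is beyond $e$ is red. Let $\mathcal I$ be the family of all red components over nodes beyond $e$. They are finite. Every edge of $\Gamma_e$ has its red end beyond $e$, so their terminal sets partition $U_e$.

We claim that $|\mathcal I|\ge k$. Let $z$ be a red node beyond $e$, of degree $m+1$, and let $e_1,\dots,e_m$ be its edges leading away from the spine. Each $K^{e_i}$ is a finite forest with at least one edge, and by~\eqref{eq:closed} its leaves belong to $e_i$. So it contains a path joining two distinct vertices of $e_i$. Both ends of this path lie in red components over $z$. These $m$ paths share no edges with each other or with the red components over $z$. Since the core has no cycle, the paths form a forest on the set of red components over $z$. Hence there are at least $m+1$ such components. The degrees of the red nodes beyond $e$ sum to $k$, which proves the claim.

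By~\eqref{eq:dual} and the claim,
\[
\sum_{v\in U_e}y_v\ge|\mathcal I|-\lambda(|U_e|-|\mathcal I|)\ge k-\lambda(|U_e|-k).
\]
As $\sum_{v\in U_e}f(v)=k$ and $f_+\le f$, this yields
\[
\sum_{v\in U_e}f_+(v)\le\sum_{v\in U_e}\big(y_v+\lambda(1-f(v))\big).
\]

\emph{Step 5: averaging.} By (M2), the pockets contribute at most $\alpha(\lambda)+\lambda(\mu-\varphi)$ to $\varphi_+$. If $v$ lies in no pocket and $f_+(v)>0$, then its $\sim$-class is finite and so belongs to the spine. By Step~2, its finite $\sim_+$-class contains an anchor. The function $f_+$ sums to $1$ on such a class. By (M2), these classes contribute at most $P(o\text{ is an anchor})\le\delta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sparse}(i)]
Lemma~\ref{lem:entropy} and~\eqref{eq:info} give $\mu-\varphi\le c+O(\delta)$. By Lemma~\ref{lem:tree}, $\varphi_+\le\alpha(\lambda)+\lambda c+O(\delta)$. By~\eqref{eq:info}, \eqref{eq:length} and Lemma~\ref{lem:entropy},
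\[
L\ge\HS+(\mu-\varphi_+-c-O(\delta)-o(1))\,n\log n.
\]
Together these give~\eqref{eq:goal}.
\end{proof}

\section{Two-encoder compression algorithm}\label{sec:alg}

We now attain the bound. The algorithm has four stages, of which the third is optional. We use the fact that a plane tree on $k$ vertices, with $O(1)$ bits attached to each vertex, has a description of $O(k)$ bits.

\paragraph{Stage 1: finding the core.}
The encoders repeatedly delete vertices of degree at most one. For each surviving vertex, both keep track of its \emph{decoration}. This is the unlabeled tree rooted at it and formed by the deleted vertices hanging from it, with the block of each vertex recorded. They also list the structures of the tree components that have been deleted entirely.

In one round, each encoder announces its current degree at every vertex, truncated at $2$. Both then know which vertices are deleted. Each announces, for every surviving vertex, the decorations of the neighbors just lost along its own edges. It also announces the trees formed by its edges that lost both ends. Decorations are disjoint, so a round costs $O(n)$ bits.

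After $\lceil\sqrt{\log n}\,\rceil$ rounds, they announce the truncated degrees once more and continue one vertex at a time. The owner of the deleted edge, if there is one, names its other end and the new truncated degree there. This costs $O(\log n)$ bits per deletion. By Lemma~\ref{lem:core} the whole stage has cost $o(n\log n)$. At its end both encoders know $V(K)$ and the mixed vertices.

\paragraph{Stage 2: handing over patches.}
The encoders select a packing $\mathcal I$ by Lemma~\ref{lem:packing}. Each roots its selected patches at their smallest terminals and sends the set of roots, using $n$ bits. In the order of the roots, it then sends each patch as a plane tree with its decorations and with its terminals flagged, followed by the labels of the other terminals. This takes $\sum_{J\in\mathcal I}(\tau(J)-1)\log n+O(n)$ bits.

The receiver now owns the edges of these patches. The core is thereby divided into Alice's graph $K_A$ and Bob's graph $K_B$. Because $\mathcal I$ is a packing, the set $U$ of vertices common to $K_A$ and $K_B$ consists of the mixed vertices not covered by $\mathcal I$. Both encoders know $U$. Each knows its own decorated graph up to an isomorphism that fixes $U$ pointwise.

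\paragraph{Stage 3 (optional): renaming the common vertices.}
The encoders build a list of $U$ and process it in order. Whenever no listed vertex is waiting, they append the smallest unlisted vertex of $U$. This happens at most once for each component of $K$.

When $u$ is processed, Alice checks whether her component at $u$ already has a root. If not, she makes $u$ its root, fixes a plane spanning tree, and announces in preorder its vertices of $U$ that are not yet listed. They are appended to the list. Bob then does the same. Finally the vertices of $U$ are renamed by their positions in the list. This stage takes at most $|U|\log n+O(n)$ bits.

\paragraph{Stage 4: the messages.}
Alice sends the list of tree components of $G$. Each encoder fixes a plane spanning tree in each component of its graph, rooted in $U$ if possible. If Stage~3 was run, it keeps the trees chosen there. It sends these trees with their decorations and with the vertices of $U$ flagged. The trees rooted in $U$ come first, in increasing order of the names of their roots, and these names are sent as a set. So far $O(n)$ bits are used.

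The preorder numbers the vertices, and the encoder sends its non-tree edges in this numbering by~\eqref{eq:edges}. Finally it sends the names of the flagged vertices other than the roots, with $\lceil\log n\rceil$ bits each. If Stage~3 was run, the vertices that this encoder announced there appear in increasing order of their names. For these vertices it sends only a second flag and the set of their names, which takes $O(n)$ bits.

The decoder rebuilds the two graphs, identifies vertices with equal names, and attaches the decorations and tree components. It always recovers $S$.

\begin{theorem}\label{thm:alg}
Assume the hypotheses of Theorem~\ref{thm:sparse}, and suppose that the packing has $(\nu+o(1))n$ patches and $(\xi+o(1))n$ terminals in expectation.
\begin{enumerate}
\item[(i)] Without Stage~3, the cost is at most $(\xi-\nu+o(1))n\log n$ and the length is at most $\HS+(\mu-\xi+o(1))n\log n$.
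\item[(ii)] With Stage~3, the cost is at most $(\mu-\nu+o(1))n\log n$ and the length is at most $\HS+o(n\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\bE|U|=(\mu-\xi+o(1))n$, which gives the costs. For the lengths, write $v(K)$ for the number of vertices of $K$. Then $H(K\mid S)\le\bE\,v(K)\log n$, and~\eqref{eq:edges} gives $H(G\mid K)\le\bE[e(G)-e(K)]\log n+O(n)$. Therefore
\begin{equation}\label{eq:excess}
\HS\ge\HG-H(K\mid S)-H(G\mid K)\ge\bE[e(K)-v(K)]\log n-O(n).
\end{equation}

Let $K_A$ and $K_B$ have $k$ components in total, of which $k_0$ miss $U$. The latter are components of $K$, so $\bE k_0=o(n)$. The two graphs have $v(K)+|U|$ vertices in total, and hence $e(K)-v(K)-|U|+k$ non-tree edges. Without Stage~3, they send $2|U|-(k-k_0)$ names in full. The messages thus have at most
\[
\big(e(K)-v(K)+|U|+k_0\big)\log n+O(n)
\]
bits, and~\eqref{eq:excess} gives (i). Stage~3 saves one full name for each announced vertex. All vertices of $U$ are announced, except at most one in each component of $K$. This gives (ii).
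\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sparse}(i)]
Let $\mathcal A$ be the set of pairs $(c',\rho')$ for which there are schemes that never err, with cost at most $(c'+o(1))n\log n$ and length at most $\HS+(\rho'+o(1))n\log n$. This set is closed, and is preserved when a coordinate is increased. It is convex because the seed can choose between two schemes.

We show that no line separates $(c,\rho(c))$ from $\mathcal A$. The empty packing gives $(0,\mu)\in\mathcal A$, which excludes vertical lines. For $\lambda\ge0$, Lemma~\ref{lem:packing} gives packings with $\nu-\lambda(\xi-\nu)$ arbitrarily close to $\alpha(\lambda)$. By Theorem~\ref{thm:alg}(i),
\[
\inf_{\mathcal A}\big(\rho'+(1+\lambda)c'\big)\le\mu-\alpha(\lambda)\le\rho(c)+(1+\lambda)c.
\]
Theorem~\ref{thm:alg}(ii) with $\lambda=0$ gives $(c^*,0)\in\mathcal A$. So for $0\le\theta\le1$,
\[
\inf_{\mathcal A}(\rho'+\theta c')\le\theta c^*\le\theta(\rho(c)+c)\le\rho(c)+\theta c.
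\]
Hence $(c,\rho(c))\in\mathcal A$ for every $c>0$. To keep the cost at most $cn\log n$, apply this to $c'<c$ and let $c'\uparrow c$. The function $\rho$ is convex, and so continuous on $(0,\infty)$.
\end{proof}

\section{General SBM with $r\ge2$ blocks}\label{sec:general}

Fix $r\ge2$ and positive reals $x_1,\dots,x_r$ with sum $1$. Let $|V_i|=x_in$, and let pairs between $V_i$ and $V_j$ be edges independently with probability $P_{ij}=P_{ji}$. Alice holds all edges inside blocks and Bob holds all the others, as in the two stages of the general algorithm of~\cite{HGZ}. Patches, packings and $L^*$ are defined as before.

\begin{theorem}
\begin{enumerate}
\item[(i)] If $P_{ij},\,1-P_{ij}\gg n^{-1}\ln n$ for all $i,j$, then $L^*(C)=\max\{\HS,\HG-C\}+O(1)$ uniformly in $C\ge0$.
\item[(ii)] Let $P_{ij}=\kappa_{ij}/n$ with fixed $\kappa_{ij}>0$, and suppose that the largest eigenvalue $d$ of $(\kappa_{ij}x_j)$ exceeds $1$. Let $(\beta_i)$ be the positive solution of $\beta_i=1-\exp(-\sum_j\kappa_{ij}x_j\beta_j)$, and put
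\[
\mu=\sum_{i=1}^rx_i\Big(1-e^{-\kappa_{ii}x_i\beta_i}\Big)\Big(1-e^{-\sum_{j\ne i}\kappa_{ij}x_j\beta_j}\Big).
\]
Then the conclusions of Theorem~\ref{thm:sparse} hold, with $\gamma>0$ the limit of the expected number of one-edge red patches divided by $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replace $\Delta$ by $\sum_i\log(x_in)!$, which is still $n\log n+O(n)$. For (i), a block-preserving permutation that moves $s$ vertices moves at least $s(n\min_ix_i-2)/2$ pairs of each color. Each orbit of pairs stays within one pair of blocks. So Lemma~\ref{lem:asym} holds, and the proof of Theorem~\ref{thm:dense} applies.

For (ii), the root of $\cT$ has type $i$ with probability $x_i$, and a vertex of type $i$ has $\mathrm{Poi}(\kappa_{ij}x_j)$ children of type $j$. By~\cite{BJR}, with probability $1-o(1)$ the largest component contains a fraction $\beta_i+o(1)$ of $V_i$ and the others have $O(\log n)$ vertices. The proof of Lemma~\ref{lem:core} applies with the Poisson mean $\sum_j\kappa_{ij}x_j\beta_j$ for a root of type $i$, and gives the stated $\mu$.

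Section~\ref{sec:lower} uses two more properties of $\cT$. The survival probability of $\cT\cap F_0$ is positive for $\delta_0>1/d$ and tends to $0$ as $\delta_0\downarrow1/d$, because it is upper semicontinuous and the critical process dies out. The event used to prove~\eqref{eq:anchor} has positive probability for each of the finitely many types, because all $\kappa_{ij}$ are positive. For the same reason $\gamma>0$. The rest of Sections~\ref{sec:facts}, \ref{sec:lower} and~\ref{sec:alg} does not use the number or the proportions of the blocks.
\end{proof}

\section{Conclusion}

We determined the tradeoff between communication and code length for the two encoders of an SBM in two ranges of density. When the edge probabilities and their complements are $\gg n^{-1}\ln n$, no protocol uses its communication better than the cascade does, up to $O(1)$ bits. In the supercritical sparse range, the budget $c^*n\log n$, with $0<c^*<1$, is the threshold for reaching the structural entropy up to $o(n\log n)$.

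The lower bounds also apply when communication is one-way or when each block has its own encoder. We have not determined the sparse tradeoff under these restrictions, nor treated the densities between the two ranges.

\end{document}
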